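\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{defn}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{ex}{Example}

\newcommand{\mcl}[1]{\mathcal{#1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\supp}{supp}

\title{\LARGE \bf Sharp Rates for Inner Approximations to Maximal Regions of Attraction,\\ and Convergence Without Exponential Stability or Boundedness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies inner approximations of the maximal region of attraction of a polynomial Ordinary Differential Equation (ODE) by Sum-of-Squares (SOS) programming. The convergence theorem of Jones and Peet requires exponential stability, a bounded region of attraction and two sufficiently large parameters, and it gives no rate. We show that a small change to their program yields invariant inner approximations that converge in volume whenever the region of attraction contains a known ball about the equilibrium. The region may be unbounded, and the equilibrium need not be Lyapunov stable. At degree $d$ the error is at most the measure of the states whose weighted time to reach the ball exceeds $c\log d$, plus a term smaller than every power of $1/d$. For bounded regions, $c$ is any number below the reciprocal of a sensitivity exponent of the flow. We prove that no method based on degree-$d$ sublevel sets can improve this constant in general. Under exponential stability the same bound holds for the unchanged program, without the thresholds on its parameters. Finally, we give a necessary and sufficient condition for the unchanged program to converge.
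\end{abstract}

\section{Introduction}
Consider an Ordinary Differential Equation (ODE) $\dot x=f(x)$, where $f:\R^n\to\R^n$ is polynomial and $f(0)=0$, and let $\phi_t(x)$ be its solution map. The maximal Region of Attraction (ROA) of the origin is
\[
ROA_f:=\{x\in\R^n:\ \phi_t(x)\text{ exists for all }t\ge0\text{ and }\lim_{t\to\infty}\phi_t(x)=0\}.
\]
An inner approximation of $ROA_f$ is a set of states from which the system is guaranteed to recover. One would like to compute such sets by convex optimization and to know how much of $ROA_f$ they miss.

Converse Lyapunov theory describes $ROA_f$ as a sublevel set~\cite{zubov,vannelli,camilli}. Jones and Peet~\cite{JP} used this description to design a sequence of Sum-of-Squares (SOS) programs, indexed by a degree $d$ and depending on parameters $\lambda>0$ and $\beta\in\N$. Their main theorem~\cite[Theorem~1]{JP} states that the resulting sets converge to $ROA_f$ in volume. It assumes that $ROA_f$ is bounded, that solutions starting in a ball of radius $\eta$ decay at an exponential rate $\delta$, and that
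\begin{equation}\label{eq:thresholds}
\lambda>\theta\eta^{-2\beta},\qquad \beta>\frac{\theta}{2\delta}+\frac12,
\end{equation}
where $\theta$ bounds $f$ and its first two derivatives. Weaker forms of stability and unbounded regions are left open there. Xue et al.~\cite{xue} obtained convergence in measure for a related program that allows disturbances, also under exponential stability and inside a bounded set. Finite-time regions of attraction are treated in~\cite{HK,KHJ}. Removing exponential stability meets a real obstacle, since an asymptotically stable polynomial ODE may have no polynomial Lyapunov function, even locally~\cite{AE,LF}.

Neither~\cite{JP} nor~\cite{xue} gives a rate, and we are not aware of a later one for these programs. The framework of~\cite{STL} gives rates for optimal control, exit location and volume problems by means of effective forms of Putinar's Positivstellensatz. These need strict positivity, whereas a Lyapunov inequality is an equality at the origin. (This also affects the use of Putinar's theorem in~\cite{JP}. Our proofs use neither that argument nor Putinar's theorem.) The bounds in~\cite{PP,ZZG} concern the degree of a Lyapunov function on a given ball. They do not control the SOS multipliers or the part of $ROA_f$ that is missed.

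The goal of this paper is to remove the hypotheses of~\cite[Theorem~1]{JP} and to make its conclusion quantitative. We prove three results.
\begin{enumerate}
\item Theorem~\ref{thm:main} gives convergence, with a rate, for every polynomial ODE whose ROA contains a known ball about the origin. It uses a shifted version of the program in~\cite{JP}. Under exponential stability it applies to the unchanged program as well, without Eqn.~\eqref{eq:thresholds}. For the Van der Pol oscillator the volume error is $O(d^{-1+\eps})$ for every $\eps>0$.
\item Theorem~\ref{thm:dichotomy} shows that the unchanged program either converges or returns the empty set at every degree. For a stable equilibrium, one Linear Matrix Inequality (LMI) decides which case occurs.
\item Theorem~\ref{thm:sharp} shows that the constant in our rate for bounded regions is optimal in the worst case, among all polynomial sublevel sets of degree $d$.
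\end{enumerate}

Several ingredients come from earlier work. Lyapunov inequalities are relaxed near the target in~\cite{xue,schlosser,reachavoid}, and the objective of our shifted program follows~\cite{HK,KHJ}. Approximating the factors of a smooth sum of squares is an idea from~\cite{BR}. Absorbing a small polynomial through its Chebyshev coefficients is used in~\cite{GKV}, and a superpolynomial rate for an elliptic problem with a smooth solution is proved in~\cite{ST}. Our lower bound uses a fractal basin boundary of the kind described in~\cite{MGOY}. Chaotic dynamics and zero counting were combined in~\cite{ZZG} to bound the degree of Lyapunov functions from below.

Sections~\ref{sec:notation} and~\ref{sec:flow} introduce notation and the quantities that govern the rate, and Section~\ref{sec:problem} states the approximation problem. We construct converse Lyapunov functions in Section~\ref{sec:converse}, present the SOS programs and the three theorems in Section~\ref{sec:sos}, give examples in Section~\ref{sec:examples} and conclude in Section~\ref{sec:conclusion}. Two proofs are deferred to the appendices.

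\section{Notation}\label{sec:notation}
\subsection{Set Notation}
We write $|x|$ for the Euclidean norm, $B_r$ and $\bar B_r$ for the open and closed balls of radius $r$ about the origin, and $\mu$ for Lebesgue measure. The volume metric is $D_V(X,Y):=\mu((X\setminus Y)\cup(Y\setminus X))$.

\subsection{Function Notation}
We fix an integer $\beta\ge1$ and set $q(x):=|x|^{2\beta}$. For a function $g$ we write $\dot g:=\nabla g^Tf$, and $D^jg$ for its $j$-th derivative. Smooth means $C^\infty$. Constants $C,C_j$ may change from line to line and never depend on $d$. A sequence is $O(d^{-\infty})$ if it is $O(d^{-N})$ for every $N$.

The cutoff $\chi$ equals $1$ on $(-\infty,0]$, equals $0$ on $[1,\infty)$, and is given by $\chi(t):=(1+e^{1/(1-t)-1/t})^{-1}$ on $(0,1)$. There $-\chi'=\chi(1-\chi)(t^{-2}+(1-t)^{-2})$. The functions $\sqrt\chi$, $\sqrt{1-\chi}$ and $\sqrt{-\chi'}$ are smooth on $\R$.

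\subsection{Polynomial Notation}
We denote by $\mcl P_d$ the polynomials of degree at most $d$, and by $\Sigma_d\subset\mcl P_d$ the SOS polynomials. For the radius $R$ in use we set $g_R(x):=R^2-|x|^2$ and $\mcl Q_d:=\Sigma_d+g_R\Sigma_d$.

\section{Entry Costs and Sensitivity Are Defined Using the Solution Map}\label{sec:flow}
Throughout the paper, our only stability assumption is that we are given $\eta>0$ with
\begin{equation}\label{eq:standing}
\bar B_\eta\subset ROA_f .
\end{equation}
For $x\in ROA_f$ define the accumulated cost, the entry time and the \emph{entry cost} by
\[
A_t(x):=\int_0^tq(\phi_s(x))\,ds,\qquad F(x):=\min\{t\ge0:\phi_t(x)\in\bar B_\eta\},\qquad T(x):=A_{F(x)}(x).
\]
Thus $T\ge\eta^{2\beta}F$, and $T\le R^{2\beta}F$ if $ROA_f\subseteq B_R$.

\begin{lem}\label{lem:basic}
The set $ROA_f$ is open and $F$ is bounded on its compact subsets. The set $K:=\bigcup_{t\ge0}\phi_t(\bar B_\eta)$ is compact, and there is $S>0$ such that $A_S/S<\eta^{2\beta}/2$ on $K$.
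\end{lem}
\begin{proof}
Each $x\in ROA_f$ has a time $t\ge1$ with $\phi_t(x)\in B_\eta$ and $A_t(x)<\eta^{2\beta}t/4$. Both conditions hold, with the same $t$, at all nearby points. Hence $ROA_f$ is open, and on a compact subset these times can be chosen bounded.

Let $t_0$ be such a bound for $\bar B_\eta$. A trajectory starting in $\bar B_\eta$ splits into pieces of duration in $[1,t_0]$, each of which starts in $\bar B_\eta$ and has mean cost below $\eta^{2\beta}/4$. Therefore $K=\bigcup_{0\le t\le t_0}\phi_t(\bar B_\eta)$ is compact. A time interval of length $S$ consists of whole pieces and at most two partial ones, so $A_S\le\eta^{2\beta}S/4+2t_0\max_Kq$ on $K$. Now take $S$ large.
\end{proof}

\begin{defn}\label{def:kappa}
The \emph{sensitivity exponent} $\kappa$ is the infimum of all $k>0$ for which there is $C$ such that
\begin{equation}\label{eq:kappa}
\|D\phi_t(x)\|\le Ce^{kA_t(x)}\quad\text{and}\quad |x|\le Ce^{kT(x)}\qquad\text{for all }x\in ROA_f,\ t\in[0,F(x)].
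\end{equation}
\end{defn}
The second inequality is automatic if $ROA_f$ is bounded. In that case Gronwall's inequality gives $\kappa\le\eta^{-2\beta}\sup_{ROA_f}\|Df\|$.

\begin{lem}\label{lem:flow}
Suppose $ROA_f$ is bounded or $2\beta\ge\deg f-1$. Then $\kappa<\infty$, and for every $k>\kappa$ and $j\ge1$,
\[
\|D^j\phi_t(x)\|\le C_je^{jkA_t(x)}\qquad\text{for all }x\in ROA_f,\ t\in[0,F(x)].
\]
\end{lem}
\begin{proof}
Either hypothesis gives, for each $i\ge1$,
\begin{equation}\label{eq:growth}
|f(x)|/|x|+\|D^if(x)\|+\|D^iq(x)\|\le C_i\,q(x)\qquad\text{on }ROA_f\setminus B_\eta .
\end{equation}
So before time $F(x)$ the logarithmic derivatives of $|\phi_t(x)|$ and of $|D\phi_t(x)v|$, $v\neq0$, are bounded in absolute value by $Cq(\phi_t(x))$. This proves $\kappa<\infty$.

We use induction on $j$, the case $j=1$ being Eqn.~\eqref{eq:kappa}. For $j\ge2$, $D^j\phi_t$ solves the variational equation with zero initial value and a forcing term that is a sum of expressions $D^if(\phi_t)[D^{j_1}\phi_t,\dots,D^{j_i}\phi_t]$ with $i\ge2$ and $j_1+\dots+j_i=j$. The transition matrix from time $s$ to time $t$ is $D\phi_{t-s}(\phi_s(x))$, which has norm at most $Ce^{k(A_t-A_s)}$. Variation of constants gives
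\[
\|D^j\phi_t(x)\|\le C\int_0^te^{k(A_t-A_s)}e^{jkA_s}q(\phi_s(x))\,ds\le\frac{C}{(j-1)k}e^{jkA_t}.\qedhere
\]
\end{proof}

\section{The Problem of Approximating the ROA}\label{sec:problem}
Fix a finite Borel measure $\nu$ on $\R^n$. We seek $P_d\in\mcl P_d$ such that
\begin{equation}\label{eq:Xd}
X_d:=\{x\in B_{R_d}:P_d(x)<1\}
\end{equation}
is contained in $ROA_f$ and $\nu(ROA_f\setminus X_d)$ is small. From now on we work in one of two settings, with the convention $1/0=\infty$.
\begin{itemize}
\item[(B)] $ROA_f\subseteq B_R$ and $\beta$ is arbitrary. We set $R_d:=R$ and $c_*:=1/\kappa$.
\item[(U)] $ROA_f$ is arbitrary and $2\beta\ge\deg f-1$. We set $R_d:=\sqrt d$ and $c_*:=1/(2\kappa)$.
\end{itemize}
Since $\beta$ is a design parameter, setting (U) is available for every $f$ that satisfies Eqn.~\eqref{eq:standing}.

The problem in~\cite{JP} is setting (B) with $\nu$ equal to Lebesgue measure on a set $\Lambda$, where $ROA_f\subseteq\Lambda\subseteq B_R$. Then $\nu(ROA_f\setminus X_d)=D_V(ROA_f,X_d)$. In setting (U) one may take $\nu$ Gaussian. By absolute continuity, $\nu(ROA_f\setminus X_d)\to0$ then implies $D_V(ROA_f\cap\Lambda,X_d\cap\Lambda)\to0$ for every set $\Lambda$ of finite volume.

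Our bounds are expressed through the tail of the entry cost,
\[
\mcl T(\tau):=\nu(\{x\in ROA_f:T(x)>\tau\}).
\]
As $T$ is finite on $ROA_f$, we always have $\mcl T(\tau)\to0$ as $\tau\to\infty$.

\section{Smooth Converse Lyapunov Functions That Exhaust the ROA}\label{sec:converse}
For $\lambda>0$, the converse Lyapunov functions used in~\cite{JP} are
\[
V(x):=\int_0^\infty q(\phi_t(x))\,dt\quad(x\in ROA_f),\qquad
W(x):=\begin{cases}1-e^{-\lambda V(x)}&x\in ROA_f,\\1&\text{otherwise.}\end{cases}
\]
Under Eqn.~\eqref{eq:standing} alone, $V$ may be infinite. We therefore allow the equation $-\dot V=q$ to be altered on a compact set.

\subsection{Admissible Functions Have Controlled Derivatives}
\begin{defn}
A smooth function $\psi:ROA_f\to[0,\infty)$ is \emph{admissible} if its \emph{residual} $r:=-\dot\psi-q$ has compact support in $ROA_f$.
\end{defn}

\begin{prop}\label{prop:admissible}
Let $\psi$ be admissible and $k>\kappa$. Then $C_\psi:=\sup|\psi-T|$ is finite, $\|D^j\psi\|\le C_je^{jkT}$ for all $j\ge1$, and every set $\{\psi\le\tau\}$ is a compact subset of $ROA_f$.
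\end{prop}
\begin{proof}
Fix $x\in ROA_f$ and $t:=F(x)$. For all $y\in ROA_f$,
\[
\psi(y)=\psi(\phi_t(y))+\int_0^t(q+r)(\phi_s(y))\,ds .
\]
Before time $t$, the trajectory of $x$ spends a time at most $\sup_{\supp r}F<\infty$ in $\supp r$. Taking $y=x$ therefore bounds $|\psi(x)-T(x)|$ uniformly in $x$.

Now differentiate $j$ times at $y=x$, keeping $t$ fixed. The derivatives of $\psi$ are bounded on $\bar B_\eta$. By Eqn.~\eqref{eq:growth}, those of $q+r$ are bounded by multiples of $q$ on $ROA_f\setminus B_\eta$. The chain rule and Lemma~\ref{lem:flow} give
\[
\|D^j\psi(x)\|\le Ce^{jkT(x)}+C\int_0^te^{jkA_s(x)}q(\phi_s(x))\,ds\le C_je^{jkT(x)}.
\]

Finally, $T$ is bounded on $\{\psi\le\tau\}$ and decreases along a trajectory until it enters $\bar B_\eta$. By Eqn.~\eqref{eq:kappa}, trajectories from this set stay in a fixed ball until they enter $\bar B_\eta$, and they do so within a fixed time. By continuous dependence, any limit of such initial points also reaches $\bar B_\eta$. It thus lies in $ROA_f$, and hence in $\{\psi\le\tau\}$.
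\end{proof}

\subsection{Existence of Admissible Functions}
One of our constructions uses the following condition: there are a polynomial $v$ and an SOS polynomial $\sigma$ such that
\begin{equation}\label{eq:LMI}
-\dot v=q+\sigma+O(|x|^{2\beta+1})\qquad\text{as }x\to0 .
\end{equation}
Truncating $v$ and the polynomials squared in $\sigma$, we may require $v\in\mcl P_{2\beta}$ and $\sigma\in\Sigma_{4\beta}$. So Eqn.~\eqref{eq:LMI} is a single LMI, determined by the Taylor polynomial of $f$ of order $2\beta$.

\begin{prop}\label{prop:existence}
The following hold.
\begin{enumerate}
\item There is always an admissible $\psi$ with $r\ge-\eta^{2\beta}/2$.
\item If $Df(0)$ is Hurwitz, then $V$ is admissible, with $r=0$.
\item If the origin is Lyapunov stable and Eqn.~\eqref{eq:LMI} is feasible, then for every $\eps>0$ there is an admissible $\psi$ such that $V\le\psi\le V+2\eps$ and $r$ is a finite sum of squares of smooth functions with compact support in $ROA_f$.
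\end{enumerate}
\end{prop}
\begin{proof}
1) Take $K$ and $S$ from Lemma~\ref{lem:basic} and put $\bar q:=A_S/S$. Choose a smooth $\omega:\R^n\to[0,1]$ that equals $1$ on $K$ and has compact support in $\{x\in ROA_f:\bar q(x)<\eta^{2\beta}/2\}$. Define
\[
\psi(x):=\int_0^S(1-s/S)\,q(\phi_s(x))\,ds+\int_0^\infty\big((1-\omega)\bar q\big)(\phi_t(x))\,dt .
\]
The second integrand vanishes for $t\ge F(x)$ and $F$ is locally bounded, so $\psi$ is smooth. Integration by parts shows that the first term has derivative $\bar q-q$ along the flow. Hence $-\dot\psi=q-\omega\bar q$, as required.

2) Let $P\succ0$ solve the Lyapunov equation for $Df(0)$. Then $z^*Pz$ is a local Lyapunov function for $\dot z=f(z)$ on $\mathbb C^n$, so $\phi_t(z)$ decays exponentially, uniformly on a complex neighborhood of $0$. On that neighborhood $\int_0^\infty(\phi_t(z)^T\phi_t(z))^\beta dt$ converges uniformly and is holomorphic. Thus $V$ is smooth near $0$. The identity $V=A_t+V\circ\phi_t$ shows that $V$ is smooth on $ROA_f$ and that $-\dot V=q$.

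3) Assume $v(0)=0$ and replace $v$ by $2v$, so that $-\dot v=q+2\sigma+(q+e)$ with a polynomial $e=O(|x|^{2\beta+1})$. Let $Z$ be the vector of monomials of degree $\beta$, scaled so that $|Z|^2=q$. Then $q+e=Z^T(I+M)Z$ for a symmetric polynomial matrix $M$ with $M(0)=0$. The matrix $I+M$ has a smooth square root near $0$. So on a neighborhood of $0$,
\[
-\dot v=q+\textstyle\sum_ih_i^2
\]
with finitely many smooth $h_i$. By stability there is $\rho\in(0,\eta]$ such that trajectories from $\bar B_\rho$ stay in this neighborhood. They tend to $0$, so $v\ge V>0$ on $\bar B_\rho\setminus\{0\}$.

We may assume $2\eps<\min_{|x|=\rho}v$. On $B_\rho$ put $\omega:=\chi(v/\eps-1)$ and $v_\eps:=\int_0^v\chi(s/\eps-1)\,ds$. Both are constant near $\partial B_\rho$, and we extend them by these constants. Then $0\le v_\eps\le2\eps$ and $\dot v_\eps=\omega\dot v$. Define
\[
\psi(x):=v_\eps(x)+\int_0^\infty\big((1-\omega)q\big)(\phi_t(x))\,dt .
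\]
Since $\omega=1$ near the stable origin, the integral is locally taken over a bounded time interval, so $\psi$ is smooth. Moreover $-\dot\psi=q+\sum_i(\sqrt\omega\,h_i)^2$. Integrating this identity gives $\psi\ge V$, and the definition gives $\psi\le V+2\eps$.
\end{proof}

\subsection{Truncated Lyapunov Functions Have Polynomial Certificates}
We shall cut $\psi$ off at height about $c\log d$. The functions obtained vary slowly enough to be approximated in degree $d$ with error $O(d^{-\infty})$. Let $I_d:=[-R_d,R_d]^n$. Statements about sequences are understood for all sufficiently large $d$.

\begin{defn}
A sequence of smooth functions $g_d:\R^n\to\R$ is \emph{slow} if there are $a\ge0$ and $\rho\in[0,1)$ such that $R_d^{\,j}\sup_{I_d}\|D^jg_d\|\le C_jd^{a+\rho j}$ for every $j\ge0$.
\end{defn}
Sums and products of slow sequences are slow. So is any sequence with $\|D^jg_d(x)\|\le C_j(1+|x|)^a$ for all $j$, for example a fixed polynomial or a fixed smooth function of compact support.

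\begin{lem}\label{lem:slow}
Let $\psi$ be admissible, $0<c<c_*$ and $\tau_d:=c\log d+C_\psi$. Then $\{\psi\le\tau_d+1\}\subset B_{R_d}$. Suppose $\Theta_d:\R\to\R$ is smooth, is constant on $[\tau_d+1,\infty)$, and satisfies $|\Theta_d^{(j)}|\le C_jd^a$ on $[0,\infty)$ for some $a\geq0$ and all $j\ge0$. Then $\Theta_d(\psi)$, extended by that constant outside $ROA_f$, is slow.
\end{lem}
\begin{proof}
Choose $k>\kappa$ with $kc<1$ in setting (B), or $kc<1/2$ in setting (U). On the compact set $\{\psi\le\tau_d+1\}$ we have $e^{kT}\le Cd^{kc}$. The inclusion is trivial in (B) and follows from Eqn.~\eqref{eq:kappa} in (U). Proposition~\ref{prop:admissible} and the chain rule give $\|D^j(\Theta_d(\psi))\|\le C_jd^{a+jkc}$. Take $\rho=kc$ in (B) and $\rho=kc+1/2$ in (U).
\end{proof}

The next proposition, proved in Appendix~\ref{app:sos}, turns sums of squares of slow functions into SOS certificates. In it $R=R_d$, and $\eps_d\ge0$ denotes a suitable sequence that is $O(d^{-\infty})$.

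\begin{prop}\label{prop:transfer}
The following hold.
\begin{enumerate}
\item For every slow $g_d$ there are polynomials $\hat g_d$ of degree at most $d/4$ such that $\|g_d-\hat g_d\|_{C^{2\beta+1}(I_d)}=O(d^{-\infty})$ and $g_d-\hat g_d=O(|x|^{2\beta+1})$ at the origin.
\item Let $b_{1,d},\dots,b_{l,d}$ be slow, with $l\ge0$ fixed, and let $p_d$ be polynomials of degree at most $d/2$. If $\|p_d-\sum_ib_{i,d}^2\|_{C^{2\beta}(I_d)}=O(d^{-\infty})$, then $p_d+\eps_d\in\mcl Q_d$. If in addition $p_d-\sum_ib_{i,d}^2=O(|x|^{2\beta})$ at the origin, then $p_d+\eps_dq\in\mcl Q_d$.
\item If $u_d$ is slow and has compact support in $B_{R_d}$, then $\eps_d-\hat u_d\in\Sigma_d+g_R\mcl P_d$.
\end{enumerate}
\end{prop}
Since $1$ and $q$ are SOS, these memberships persist when $\eps_d$ is increased.

\section{SOS Optimization Problems for ROA Approximation}\label{sec:sos}
Let $\lambda>0$ and $R=R_d$. The program of Jones and Peet, with $\nu$ as the integration measure, is
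\begin{equation}\label{opt:JP}
\begin{aligned}
&\min_{J\in\mcl P_d}\ \int_{B_R}J\,d\nu\quad\text{such that}\\
&-\dot J-\lambda q(1-J)\in\mcl Q_d,\qquad J-1\in\Sigma_d+g_R\mcl P_d,\qquad J(0)\ge0 .
\end{aligned}
\end{equation}
The \emph{shifted} program lowers $q$ by a constant and uses one auxiliary polynomial:
\begin{equation}\label{opt:shift}
\begin{aligned}
&\min_{J,H\in\mcl P_d}\ \int_{B_R}H\,d\nu\quad\text{such that}\\
&-\dot J-\lambda(q-\eta^{2\beta})(1-J)\in\mcl Q_d,\qquad J-1\in\Sigma_d+g_R\mcl P_d,\qquad H\in\mcl Q_d,\qquad H-J\in\mcl Q_d .
\end{aligned}
\end{equation}
Both are semidefinite programs, and both are feasible, with $J=H=1$.

\subsection{Every Feasible Point Gives an Invariant Inner Approximation}
The following comparison argument adapts~\cite[Prop.~3]{JP}.
\begin{prop}\label{prop:inner}
If $J$ is feasible for Opt.~\eqref{opt:JP} or Opt.~\eqref{opt:shift}, then $X:=\{x\in B_R:J(x)<1\}$ is forward invariant and $X\subseteq ROA_f$. For Opt.~\eqref{opt:JP} we also have $J\ge W$ on $B_R$ and
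\begin{equation}\label{eq:compare}
1-J(x)\le(1-J(0))e^{-\lambda V(x)}\qquad\text{for all }x\in X .
\end{equation}
\end{prop}
\begin{proof}
Let $u:=1-J$, and let $m:=0$ for Opt.~\eqref{opt:JP} and $m:=\eta^{2\beta}$ for Opt.~\eqref{opt:shift}. For $x\in X$, as long as the trajectory stays in $\bar B_R$,
\[
u(\phi_t(x))\ge u(x)e^{\lambda(A_t(x)-mt)}>0 .
\]
Since $u\le0$ on $\partial B_R$, the trajectory stays in $X$ for all time. If $x\notin ROA_f$, the trajectory avoids the open set $ROA_f\supset\bar B_\eta$. Then $q-m$ is bounded below along it by a positive constant, so $u(\phi_t(x))\to\infty$. This is impossible on $\bar B_R$.

For $m=0$, letting $t\to\infty$ gives Eqn.~\eqref{eq:compare}. As $J(0)\ge0$, this yields $J\ge W$ on $X$. On $B_R\setminus X$ we have $J\ge1\ge W$.
\end{proof}

In particular, both objectives are nonnegative. To avoid questions of attainment, a \emph{solution} means any feasible point whose objective is within $e^{-d}$ of the infimum. We write $P_d$ for its component $J$ and define $X_d$ by Eqn.~\eqref{eq:Xd}.

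\subsection{The Inner Approximations Converge With a Rate}
\begin{lem}\label{lem:feasible}
Let $\psi$ be admissible, and suppose its residual is a finite sum of squares of smooth functions with compact support in $ROA_f$. Let $\tau_d$ be as in Lemma~\ref{lem:slow}, and let $u_d:=e^{-\lambda\psi}\chi(\psi-\tau_d)$, extended by zero. For every $N$ and all large $d$ there is $J_d$, feasible for Opt.~\eqref{opt:JP}, with $|J_d-(1-u_d)|\le2d^{-N}$ on $B_{R_d}$.
\end{lem}
\begin{proof}
For large $d$ we have $\psi<\tau_d$ on $\supp r$. Since $-\dot\psi=q+r$, it follows that
\begin{equation}\label{eq:squares}
\dot u_d-\lambda qu_d=\lambda\,r\,e^{-\lambda\psi}\chi(\psi-\tau_d)+q\,e^{-\lambda\psi}\big(-\chi'(\psi-\tau_d)\big).
\end{equation}
Both $r$ and $q$ are sums of squares, and $\sqrt\chi$ and $\sqrt{-\chi'}$ are smooth. By Lemma~\ref{lem:slow}, $u_d$ is slow and the right side of Eqn.~\eqref{eq:squares} is a sum of squares of slow functions.

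Put $J_d:=1-\hat u_d+d^{-N}$ and $p_d:=\nabla\hat u_d^Tf-\lambda q\hat u_d$. Then $\deg p_d\le d/2$. The difference between $p_d$ and the right side of Eqn.~\eqref{eq:squares} is $O(d^{-\infty})$ in $C^{2\beta}(I_d)$ and is $O(|x|^{2\beta})$ at the origin. Part 2 of Prop.~\ref{prop:transfer} gives
\[
-\dot J_d-\lambda q(1-J_d)=p_d+\lambda d^{-N}q\in\mcl Q_d .
\]
Part 3 gives the boundary constraint, and $J_d(0)=1-u_d(0)+d^{-N}\ge0$. The error bound follows from part 1.
\end{proof}

\begin{thm}\label{thm:main}
Let $f$ be polynomial, with $f(0)=0$ and $\bar B_\eta\subset ROA_f$. Consider setting (B) or (U), and let $\lambda>0$ and $0<c<c_*$ be arbitrary.
\begin{enumerate}
\item For any solutions of Opt.~\eqref{opt:shift}, the sets $X_d$ are forward invariant subsets of $ROA_f$, and
\begin{equation}\label{eq:rate}
\nu(ROA_f\setminus X_d)\le\mcl T(c\log d)+O(d^{-\infty}).
\end{equation}
In particular $\nu(ROA_f\setminus X_d)\to0$.
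\item If $Df(0)$ is Hurwitz, the same is true for any solutions of Opt.~\eqref{opt:JP}, and moreover
\begin{equation}\label{eq:L1}
\int_{B_{R_d}}|P_d-W|\,d\nu\le d^{-\lambda c}\,\mcl T(c\log d)+O(d^{-\infty}).
\end{equation}
\end{enumerate}
\end{thm}
\begin{proof}
Invariance and inclusion were shown in Prop.~\ref{prop:inner}. In each part we choose an admissible $\psi$ and write $\tau:=c\log d+C_\psi$, so that $\nu(\{\psi>\tau\})\le\mcl T(c\log d)$.

1) Let $m:=\eta^{2\beta}$ and take $\psi$ from part 1 of Prop.~\ref{prop:existence}, so that $r+m\ge m/2$. Fix $N\ge1$ and put
\[
\eps:=d^{-N},\qquad w:=\chi(\psi-\tau),\qquad u:=e^{\lambda(\tau+2-\psi)}w,\qquad J:=1-\hat u+\eps,\qquad H:=1-\hat w+2\eps ,
\]
where $w$ and $u$ are extended by zero. We show that $(J,H)$ is feasible for large $d$.

We have $e^{\lambda\tau}=O(d^{\lambda c})$, and $\tau+2-\psi\ge1$ on $\supp w$. Lemma~\ref{lem:slow} therefore shows that $w$, $u$, $\sqrt u$, $\sqrt{1-w}$ and
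\[
\sqrt{u-w}=\sqrt u\,\sqrt{1-e^{-\lambda(\tau+2-\psi)}}
\]
are slow. Part 2 of Prop.~\ref{prop:transfer} gives $H\in\mcl Q_d$ and $H-J=\hat u-\hat w+\eps\in\mcl Q_d$. Part 3 gives the boundary constraint.

For the remaining constraint write $Lg:=\dot g-\lambda(q-m)g$. Choose a smooth $\omega:\R^n\to[0,1]$, with compact support in $ROA_f$, that equals $1$ near $\bar B_\eta$. Then $q-m+2m\omega\ge2m_0$ on $\R^n$ for some $m_0>0$. For large $d$ we have $\psi<\tau$ on $\supp r\cup\supp\omega$, and so
\begin{align*}
L(u-\eps)-\lambda m_0\eps={}&\lambda u\big[r+m-2m\eps\,\omega\,e^{\lambda(\psi-\tau-2)}\big]+\lambda\eps\big[q-m+2m\omega-m_0\big]\\
&+q\,e^{\lambda(\tau+2-\psi)}\big(-\chi'(\psi-\tau)\big).
\end{align*}
The first bracket is at least $m/4$, and it and its derivatives are bounded uniformly in $d$. The second is at least $m_0$ and equals $q-m-m_0$ outside a compact set, so all derivatives of its square root are $O((1+|x|)^\beta)$. Hence the right side is a sum of squares of slow functions. Applying part 2 of Prop.~\ref{prop:transfer} to $p_d:=L(\hat u-\eps)-\lambda m_0\eps$ gives $L(1-J)=p_d+\lambda m_0\eps\in\mcl Q_d$. Thus $(J,H)$ is feasible.

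Now let $(P_d,H_d)$ be a solution. Then $H_d\ge0$ on $B_{R_d}$ and $H_d\ge1$ on $B_{R_d}\setminus X_d$. Hence
\[
\nu(B_{R_d}\setminus X_d)\le\int_{B_{R_d}}H\,d\nu+e^{-d}\le\nu(B_{R_d}\setminus\{\psi\le\tau\})+O(d^{-N}).
\]
Both $X_d$ and $\{\psi\le\tau\}$ lie in $B_{R_d}\cap ROA_f$. Therefore $\nu(ROA_f\setminus X_d)\le\nu(\{\psi>\tau\})+O(d^{-N})$. As $N$ is arbitrary, Eqn.~\eqref{eq:rate} follows.

2) Take $\psi=V$, and let
\[
Y:=(ROA_f\cap B_{R_d})\setminus X_d,\qquad Z:=\{x\in ROA_f\cap B_{R_d}:V(x)>\tau\}.
\]
The function $u_d\geq0$ of Lemma~\ref{lem:feasible} equals $1-W$ on $B_{R_d}\setminus Z$. We have $P_d\ge W$ on $B_{R_d}$ and $P_d\ge1$ on $Y$. Comparing $P_d$ with $J_d$, for every $N$, we obtain
\begin{equation}\label{eq:bathtub}
\int_Ye^{-\lambda V}d\nu\le\int_{B_{R_d}}|P_d-W|\,d\nu\le\int_Ze^{-\lambda V}d\nu+O(d^{-\infty}).
\end{equation}
This proves Eqn.~\eqref{eq:L1}. Next, cancel the integral over $Y\cap Z$ from the two ends of Eqn.~\eqref{eq:bathtub}. The integrand is at least $e^{-\lambda\tau}$ on $Y\setminus Z$ and at most $e^{-\lambda\tau}$ on $Z\setminus Y$. Thus
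\[
\nu(Y\setminus Z)\le\nu(Z\setminus Y)+e^{\lambda\tau}O(d^{-\infty}).
\]
Since $e^{\lambda\tau}$ grows only polynomially, $\nu(Y)\le\nu(Z)+O(d^{-\infty})$. Finally, $V>\tau$ on $ROA_f\setminus B_{R_d}$ by Lemma~\ref{lem:slow}. Adding the measure of this set to both sides gives Eqn.~\eqref{eq:rate}.
\end{proof}

Local exponential stability is equivalent to $Df(0)$ being Hurwitz, so part 2 contains~\cite[Theorem~1]{JP}. If $\mcl T(\tau)=O(e^{-\gamma\tau})$ for some $\gamma>0$, then Eqn.~\eqref{eq:rate} gives the algebraic rate
\begin{equation}\label{eq:algebraic}
\nu(ROA_f\setminus X_d)=O(d^{-a})\qquad\text{for every }a<\gamma c_* ,
\end{equation}
with no loss in the exponent due to the dimension. For large $\lambda$ we also obtain uniform convergence.

\begin{cor}
In setting (B), let $Df(0)$ be Hurwitz and let $\nu$ be Lebesgue measure on a convex set $\Lambda$ with $ROA_f\subseteq\Lambda\subseteq B_R$. Solutions of Opt.~\eqref{opt:JP} satisfy $\sup_\Lambda|P_d-W|=O(d^{2n-\lambda c})$ for every $c\in(0,c_*)$. If $\lambda>2n\kappa$, every compact subset of $ROA_f$ therefore lies in $X_d$ for all large $d$.
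\end{cor}
\begin{proof}
Markov's inequality on convex bodies~\cite{wilhelmsen} states that $\sup_\Lambda|\nabla p|\le Cd^2\sup_\Lambda|p|$ for $p\in\mcl P_d$. So $|p|$ is at least half its supremum on a subset of $\Lambda$ of volume at least $d^{-2n}/C$, which gives $\sup_\Lambda|p|\le Cd^{2n}\int_\Lambda|p|$. Apply this to $p=P_d-J_d$, with $J_d$ from Lemma~\ref{lem:feasible} for $\psi=V$ and $N\ge\lambda c$. Since $\sup_\Lambda|J_d-W|=O(d^{-\lambda c})$, the claim follows from Eqn.~\eqref{eq:L1}.
\end{proof}

\subsection{When the Unshifted Program Converges}
\begin{thm}\label{thm:dichotomy}
Consider setting (B) or (U), any $\lambda>0$, and any solutions of Opt.~\eqref{opt:JP}. If the origin is Lyapunov stable and the LMI~\eqref{eq:LMI} is feasible, then $\int_{B_{R_d}}|P_d-W|\,d\nu\to0$ and $\nu(ROA_f\setminus X_d)\to0$. Otherwise $X_d=\emptyset$ for every $d$.
\end{thm}
\begin{proof}
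Suppose both conditions hold. Let $\eps>0$ and take $\psi$ from part 3 of Prop.~\ref{prop:existence}. By Prop.~\ref{prop:inner}, Lemma~\ref{lem:feasible} and dominated convergence,
\[
\limsup_{d\to\infty}\int_{B_{R_d}}|P_d-W|\,d\nu\le\int_{ROA_f}(e^{-\lambda V}-e^{-\lambda\psi})\,d\nu\le2\lambda\eps\,\nu(\R^n).
\]
So the limit is zero. As in Eqn.~\eqref{eq:bathtub}, the integral of $e^{-\lambda V}$ over $(ROA_f\cap B_{R_d})\setminus X_d$ then tends to zero. The integrand is positive because $V\le\psi<\infty$, and $\nu$ is finite. Hence the measure of these sets tends to zero, and so does $\nu(ROA_f\setminus B_{R_d})$.

Conversely, suppose some $X_d$ is nonempty, and put $u:=1-P_d$. By Eqn.~\eqref{eq:compare}, $u(0)>0$, and near the origin the analytic function $v:=-\lambda^{-1}\log(u/u(0))$ satisfies $v\ge V$. The first constraint of Opt.~\eqref{opt:JP} gives
\[
-\dot v=q+\frac{\sigma_0+g_R\sigma_1}{\lambda u},\qquad\sigma_0,\sigma_1\in\Sigma_d .
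\]
Thus $v$ is a local Lyapunov function, and the origin is stable. Near the origin $u$ and $g_R$ are positive, so the fraction is a sum of squares of analytic functions. Replacing these functions and $v$ by their Taylor polynomials of order $2\beta$ gives Eqn.~\eqref{eq:LMI}.
\end{proof}

\subsection{The Constant in the Rate Is Optimal}
The next theorem is proved in Appendix~\ref{app:sharp}. It applies to all polynomials, whether or not they satisfy a Lyapunov inequality.
\begin{thm}\label{thm:sharp}
For every $\eps>0$ there are $\beta$, $\eta$ and a polynomial vector field $f$ on $\R^8$, with $Df(0)$ Hurwitz, $\bar B_\eta\subset ROA_f\subseteq B_1$ and $\kappa>0$, and there are numbers $a\in(0,\eps)$, $a'>a$ and $c_1>0$, such that
\begin{align}
&\mu\big(\{x\in ROA_f:T(x)>(1+\eps)\kappa^{-1}\log d\}\big)=O(d^{-a'}),\label{eq:tail}\\
&D_V\big(ROA_f,\{x\in B_1:p(x)<1\}\big)\ge c_1d^{-a}\qquad\text{for all }d\ge1\text{ and }p\in\mcl P_d .\label{eq:lower}
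\end{align}
\end{thm}
So in setting (B) the threshold $1/\kappa$ in Theorem~\ref{thm:main} cannot be multiplied by any constant larger than $1$, however $P_d$ is computed. Since $a$ can be arbitrarily small, there is also no algebraic rate common to all exponentially stable systems with bounded ROA.

\section{Examples}\label{sec:examples}
\begin{ex}
Consider the reversed Van der Pol oscillator $\dot x_1=-x_2$, $\dot x_2=x_1-x_2(1-x_1^2)$ in setting (B), with $\nu$ equal to Lebesgue measure on $B_R$. The boundary of its ROA is a hyperbolic repelling cycle. Let $m>1$ be the Floquet multiplier and let $A$ be the integral of $q$ over one period.

Given $\eps>0$, take a sufficiently thin collar of the cycle. Each revolution inside the collar has cost in $[A-\eps,A+\eps]$ and multiplies the distance to the cycle, along a fixed transversal, by at least $m-\eps$. After $j$ such revolutions $\|D\phi_t\|\le C(m+\eps)^j$. On the rest of $ROA_f$ the entry time is bounded. Hence $\kappa\le(\log m)/A$, and $\mcl T(\tau)=O(e^{-\gamma\tau})$ for every $\gamma<(\log m)/A$. By Eqn.~\eqref{eq:algebraic}, both programs satisfy
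\[
D_V(ROA_f,X_d)=O(d^{-1+\eps})\qquad\text{for all }\eps>0,\ \lambda>0\text{ and }\beta\ge1 .
\]
This includes the values $\lambda=0.05$ and $\beta=2$ used in the experiment of~\cite{JP}, which violate Eqn.~\eqref{eq:thresholds}.
\end{ex}

\begin{ex}
Let $f(x)=(x_2,-x_1)^T-|x|^2x+O(|x|^4)$ be polynomial. The origin is asymptotically but not exponentially stable. The LMI~\eqref{eq:LMI} holds with $\beta=2$, $v=|x|^2/2$ and $\sigma=0$. So Opt.~\eqref{opt:JP} with $\beta=2$ converges in setting (B) if $ROA_f$ is bounded, and in setting (U) if $\deg f\le5$.
\end{ex}

\begin{ex}
The planar polynomial system of~\cite{AE} is globally asymptotically stable and has no local polynomial Lyapunov function. The LMI~\eqref{eq:LMI} is then infeasible for every $\beta$, because $v-v(0)$ would be such a function. In setting (U), Opt.~\eqref{opt:JP} returns the empty set at every degree. By contrast, for Gaussian $\nu$ and any $\eta>0$, the sets given by Opt.~\eqref{opt:shift} satisfy $\nu(\R^2\setminus X_d)\to0$.
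\end{ex}

\section{Conclusion}\label{sec:conclusion}
We have shown that the maximal ROA of a polynomial ODE can be approximated from inside by invariant sets computed with SOS programming, given only a ball about the origin that it contains. The error at degree $d$ is controlled by the tail of the entry cost at $c\log d$, and for bounded regions the range of $c$ is optimal in the worst case. We have also determined exactly when the program of Jones and Peet converges. Our bounds are asymptotic, with constants that depend on the system. We do not know whether the factor $1/2$ in setting (U) is needed, or how fast Opt.~\eqref{opt:JP} converges when $Df(0)$ is not Hurwitz.

\begin{thebibliography}{99}
\bibitem{zubov} V.~I. Zubov, \emph{Methods of A.~M. Lyapunov and Their Application}. Noordhoff, 1964.
\bibitem{vannelli} A.~Vannelli and M.~Vidyasagar, ``Maximal Lyapunov functions and domains of attraction for autonomous nonlinear systems,'' \emph{Automatica}, vol.~21, 1985.
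\bibitem{camilli} F.~Camilli, L.~Gr\"une and F.~Wirth, ``A generalization of Zubov's method to perturbed systems,'' \emph{SIAM J. Control Optim.}, vol.~40, 2001.
\bibitem{JP} M.~Jones and M.~M. Peet, ``Converse Lyapunov functions and converging inner approximations to maximal regions of attraction of nonlinear systems,'' \emph{Proc. IEEE CDC}, 2021. Numbering follows arXiv:2103.12825.
\bibitem{xue} B.~Xue, Q.~Wang, N.~Zhan, S.~Wang and Z.~She, ``Synthesizing robust domains of attraction for state-constrained perturbed polynomial systems,'' arXiv:1812.10588.
\bibitem{HK} D.~Henrion and M.~Korda, ``Convex computation of the region of attraction of polynomial control systems,'' \emph{IEEE Trans. Automat. Control}, vol.~59, 2014.
\bibitem{KHJ} M.~Korda, D.~Henrion and C.~N. Jones, ``Inner approximations of the region of attraction for polynomial dynamical systems,'' arXiv:1210.3184.
\bibitem{AE} A.~A. Ahmadi and B.~El~Khadir, ``A globally asymptotically stable polynomial vector field with rational coefficients and no local polynomial Lyapunov function,'' \emph{Systems Control Lett.}, vol.~121, 2018.
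\bibitem{LF} J.~Liu and M.~Fitzsimmons, ``A globally asymptotically stable planar homogeneous polynomial vector field with no polynomial Lyapunov function,'' arXiv:2607.16171.
\bibitem{STL} C.~Schlosser, M.~Tacchi and A.~Lazarev, ``Convergence rates for the moment-SoS hierarchy,'' arXiv:2402.00436.
\bibitem{PP} M.~M. Peet and A.~Papachristodoulou, ``A converse sum of squares Lyapunov result with a degree bound,'' arXiv:1201.2619.
\bibitem{ZZG} Y.~Zhao, T.~Zhao and T.~Gan, ``Limits of polynomial converse Lyapunov theory: global nonexistence and exponential degree complexity,'' arXiv:2612.03890.
\bibitem{schlosser} C.~Schlosser, ``Converging approximations of attractors via almost Lyapunov functions and semidefinite programming,'' arXiv:2203.02806.
\bibitem{reachavoid} B.~Xue, N.~Zhan, M.~Fr\"anzle, J.~Wang and W.~Liu, ``Reach-avoid verification based on convex optimization,'' arXiv:2208.08105.
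\bibitem{BR} F.~Bach and A.~Rudi, ``Exponential convergence of sum-of-squares hierarchies for trigonometric polynomials,'' \emph{SIAM J. Optim.}, vol.~33, 2023.
\bibitem{GKV} S.~Gribling, E.~de~Klerk and J.~Vera, ``Revisiting the convergence rate of the Lasserre hierarchy for polynomial optimization over the hypercube,'' arXiv:2505.00544.
\bibitem{ST} C.~Schlosser and M.~Tacchi, ``Specialized effective Positivstellens\"atze for improved convergence rates of the moment-SOS hierarchy,'' arXiv:2403.05934.
\bibitem{MGOY} S.~W. McDonald, C.~Grebogi, E.~Ott and J.~A. Yorke, ``Fractal basin boundaries,'' \emph{Physica D}, vol.~17, 1985.
\bibitem{wilhelmsen} D.~R. Wilhelmsen, ``A Markov inequality in several dimensions,'' \emph{J. Approx. Theory}, vol.~11, 1974.
\end{thebibliography}

\appendices
\section{From Smooth Sums of Squares to SOS Certificates}\label{app:sos}
In this appendix we prove Prop.~\ref{prop:transfer}. Let $R=R_d$, let $\mathsf C_j$ be the Chebyshev polynomial defined by $\mathsf C_j(\cos\vartheta)=\cos j\vartheta$, and put $\mathsf C_\alpha(x):=\prod_i\mathsf C_{\alpha_i}(x_i/R)$. For a multi-index, $|\alpha|:=\sum_i\alpha_i$. The first lemma is a version for the ball of the device used in~\cite{GKV}.

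\begin{lem}\label{lem:cheb}
If $e\in\mcl P_D$ and $M\ge2^n(D+1)^n\sup_{I_d}|e|$, then $M\pm e\in\mcl Q_{2D}$.
\end{lem}
\begin{proof}
For $j\geq1$, $1-\mathsf C_j(t)^2$ is $1-t^2$ times the square of a polynomial of degree $j-1$. Also $R^2-x_i^2=g_R+\sum_{l\ne i}x_l^2$. Hence
\[
1-\mathsf C_\alpha^2=\sum_i\big(1-\mathsf C_{\alpha_i}(x_i/R)^2\big)\prod_{l<i}\mathsf C_{\alpha_l}(x_l/R)^2\in\mcl Q_{2|\alpha|},
\]
and therefore $1\pm\mathsf C_\alpha=\frac12(1\pm\mathsf C_\alpha)^2+\frac12(1-\mathsf C_\alpha^2)\in\mcl Q_{2|\alpha|}$. In the expansion $e=\sum_{|\alpha|\le D}c_\alpha\mathsf C_\alpha$ there are at most $(D+1)^n$ terms, and $|c_\alpha|\le2^n\sup_{I_d}|e|$. So $\sum|c_\alpha|\le M$, and the claim follows by summation.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:transfer}]
1) The derivatives of order $j$ of the periodic function $g_d(R\cos\vartheta_1,\dots,R\cos\vartheta_n)$ are bounded by $C_jd^{a+\rho j}$. Integration by parts bounds the Chebyshev coefficients of $g_d$ by $C_jd^{a+\rho j}|\alpha|^{-j}$. Since $R_d$ is bounded below, Markov's inequality gives $\|\mathsf C_\alpha\|_{C^{2\beta+1}(I_d)}\le C|\alpha|^{4\beta+2}$ for $\alpha\neq0$. Discarding the terms with $|\alpha|>d/4$ therefore causes an error in $C^{2\beta+1}(I_d)$ of at most
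\[
C_j\,d^{\,a+n+4\beta+2-(1-\rho)j}\qquad\text{for every }j>n+4\beta+2 .
\]
This is $O(d^{-\infty})$. Define $\hat g_d$ by adding to the truncated series the Taylor polynomial of order $2\beta$ of the error at the origin. As $R_d$ grows at most polynomially, this correction is also $O(d^{-\infty})$ in $C^{2\beta+1}(I_d)$.

2) Put $e:=p_d-\sum_i\hat b_{i,d}^{\,2}$. The norms of the $b_{i,d}$ in $C^{2\beta}(I_d)$ grow at most polynomially, so $\|e\|_{C^{2\beta}(I_d)}=O(d^{-\infty})$. Since $\deg e\le d/2$, Lemma~\ref{lem:cheb} gives the first claim.

Under the additional hypothesis, $e=O(|x|^{2\beta})$ at the origin. Taylor's formula gives
\[
e=\sum_{|\alpha|=2\beta}x^\alpha e_\alpha,\qquad e_\alpha(x):=\frac{2\beta}{\alpha!}\int_0^1(1-t)^{2\beta-1}(\partial^\alpha e)(tx)\,dt .
\]
Each $e_\alpha$ is a polynomial of degree at most $d/2-2\beta$ and is $O(d^{-\infty})$ on $I_d$. By Lemma~\ref{lem:cheb} there is $M=O(d^{-\infty})$ with $M\pm e_\alpha\in\mcl Q_{d-4\beta}$ for all $\alpha$. Write $x^\alpha=m_1m_2$ with monomials $m_1,m_2$ of degree $\beta$. The multinomial expansion of $q$ shows that $q-m_i^2$ is SOS. Hence
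\[
x^\alpha e_\alpha+Mq=\tfrac14(m_1+m_2)^2(M+e_\alpha)+\tfrac14(m_1-m_2)^2(M-e_\alpha)+\tfrac M2(2q-m_1^2-m_2^2)\in\mcl Q_d .
\]
Summing over $\alpha$ and adding $\sum_i\hat b_{i,d}^{\,2}$ proves the second claim.

3) The function $\tilde u(y):=u_d(Ry)$ vanishes for $|y|\ge1$. For $|y|<1$ and $i\le j$, Taylor's formula at the nearest point of the unit sphere gives $\|D^i\tilde u(y)\|\le C\|\tilde u\|_{C^{j+1}}(1-|y|)^{j+1-i}$. The derivatives of order $j-i$ of $(1-|y|^2)^{-1}$ are $O((1-|y|)^{-(j+1-i)})$. By the Leibniz rule,
\[
\|\tilde u/(1-|y|^2)\|_{C^j}\le C_j\|\tilde u\|_{C^{j+1}} .
\]
So $h_d:=u_d/g_R$ is slow. The polynomial $g_R\hat h_d-\hat u_d$ is then $O(d^{-\infty})$ on $I_d$, and Lemma~\ref{lem:cheb} gives $\eps_d+g_R\hat h_d-\hat u_d\in\mcl Q_d$. Subtracting $g_R\hat h_d$ completes the proof.
\end{proof}

\section{A Region of Attraction That Is Hard to Approximate}\label{app:sharp}
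In this appendix we prove Theorem~\ref{thm:sharp}. The ROA will be star-shaped, and its radius will be determined by a discounted average along a hyperbolic flow on the unit sphere $\Sph\subset\R^8$. Fix $\delta\in(0,1/8]$ with
\begin{equation}\label{eq:delta}
(1+3\delta)(1+\delta)<(1+\eps)(1-2\delta).
\end{equation}
In particular $2\delta<\eps$.

\subsection{A Smooth Flow on the Sphere}
Let $M$ be the suspension of the toral automorphism $\left(\begin{smallmatrix}2&1\\1&1\end{smallmatrix}\right)$, with return time equal to the logarithm of its larger eigenvalue. This compact $3$-manifold has a global frame $e_+,e_-,e_0$, where $e_0$ generates the suspension flow, in which the time-$s$ map has derivative $\operatorname{diag}(e^s,e^{-s},1)$.

By Whitney's theorem $M$ embeds in $\R^7$. Since $M$ is parallelizable, the normal bundle is stably trivial, and since its rank $4$ exceeds $\dim M$, it is trivial. We may thus regard the tube $M\times\{\xi\in\R^4:|\xi|\le2\}$ as a subset of an open hemisphere of $\Sph$. Lengths on $\Sph$ will refer to a Riemannian metric, invariant under $y\mapsto-y$, for which $e_+,e_-,e_0,\partial_{\xi_1},\dots,\partial_{\xi_4}$ are orthonormal on the tube. On the tube define
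\[
G_0:=\chi(|\xi|^2-1)\Big(e_0-\sum_i\xi_i\partial_{\xi_i}\Big).
\]
Extend $G_0$ to the antipodal tube by $G_0(-y)=-G_0(y)$, and by zero elsewhere.

The largest instantaneous growth rate of tangent vectors under $G_0$ is a continuous function on $\Sph$. It equals $1$ where $|\xi|\le1$, and it vanishes where $|\xi|^2\ge2$ and off the tubes. So it can exceed $1$ only within a compact subset of $\{1\le|\xi|^2<2\}$ or its antipodal copy. There $|\xi|$ decreases at a rate bounded away from zero, so each orbit spends a uniformly bounded time in that set. The flow $\Phi^0$ of $G_0$ therefore satisfies
\begin{equation}\label{eq:model}
\|D\Phi^0_s\|\le Ce^s\qquad\text{for all }s\ge0 .
\end{equation}

\subsection{An Oscillating Discounted Average}
Take two distinct periodic orbits $O_1,O_2\subset M\times\{0\}$. By the Weierstrass theorem there is an even polynomial $b$ with $1\le b\le1+\delta$ on $\Sph$, $b\le1+\delta/3$ on $O_1$, and $b\ge1+2\delta/3$ on $O_2$. Let $L_b$ be its Lipschitz constant on $\Sph$. For $\gamma>0$ and a smooth tangent field $G$ with flow $\Phi$, define
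\[
E_s(y):=\exp\Big(-\gamma\int_0^sb(\Phi_r(y))\,dr\Big),\qquad w_\tau:=\gamma\int_0^\tau E_s\,ds,\qquad w:=w_\infty .
\]
Then $1/2\le w\le1$, the value $w(y)$ depends continuously on $(y,G)$ for the $C^1$ topology on $G$, and
\begin{equation}\label{eq:self}
w=w_\tau+E_\tau\cdot(w\circ\Phi_\tau),\qquad e^{-\gamma(1+\delta)\tau}\le E_\tau\le e^{-\gamma\tau}.
\end{equation}

First let $G=G_0$. Each $O_i$ meets every torus fiber of $M$, and the $e_-$-lines in a fiber have irrational slope. So every $e_+$-segment of length $1$ in $M\times\{0\}$ contains points $y_1,y_2$ such that $y_i$ is joined to $O_i$ by an $e_-$-segment of uniformly bounded length. Such segments contract like $e^{-s}$. Hence, with $C$ independent of $\gamma$ and of the segment,
\[
w(y_1)\ge\frac{e^{-C\gamma}}{1+\delta/3},\qquad w(y_2)\le\frac{e^{C\gamma}}{1+2\delta/3}.
\]
As $\gamma\to0$, the difference of these bounds tends to a limit of at least $3\delta/20$. We now fix $\gamma\le\min\{\delta,\delta/(120L_b)\}$ so small that $w(y_1)-w(y_2)\ge\delta/8$, and put $\iota:=\gamma\delta$.

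\subsection{Passing to a Polynomial Vector Field}
For $\varrho>0$ let $\mcl N:=M\times\{|\xi|<\varrho\}$. A \emph{cone vector} is a tangent vector $v_+e_++v'$ at a point of $\mcl N$, with $v_+>0$, $v'\perp e_+$ and $|v'|\le\varrho v_+$. A \emph{cone curve} is a curve whose tangents are cone vectors. If we first choose $\varrho$ small and then $G$ sufficiently $C^1$-close to $G_0$, the following hold.
\begin{itemize}
\item[(a)] $\|D\Phi_s\|\le Ce^{(1+\iota)s}$ for all $s\ge0$.
\item[(b)] The set $\mcl N$ and the cones are forward invariant, and cone vectors grow at instantaneous rates in $[1-\iota,1+\iota]$.
\item[(c)] There is $\ell>0$ such that every cone curve of length $1$ has two subarcs of length $\ell$, with all values of $w$ on the first exceeding all values on the second by at least $\delta/10$.
\end{itemize}
For (a), use Eqn.~\eqref{eq:model} to pick $s_0$ with $\sup\|D\Phi^0_{s_0}\|<e^{(1+\iota)s_0}$. This inequality persists under perturbation and can be iterated. For (b), note that under $G_0$ both $|\xi|$ and $|v'|/v_+$ decay at exponential rate at least $1$, while cone vectors grow at rates in $[1-2\varrho^2,1]$. Strict inward pointing at the boundaries of $\mcl N$ and of the cones persists under perturbation, and the rates vary continuously. For (c), a cone curve of length $1$ stays within $O(\varrho)$ of a unit $e_+$-segment in $M\times\{0\}$, by Gronwall's inequality. The claim then follows from the gap $\delta/8$ and the continuity of $w$.

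We can take $G$ to be an odd polynomial. Indeed, approximate $G_0$ in $C^1$ by a polynomial map, take its odd part $\tilde G$, and put $G(y):=\tilde G(y)-(y^T\tilde G(y))y$. Multiplying homogeneous components by powers of $|x|^2$ does not change values on $\Sph$. So we may assume that $b$ and $G$ are homogeneous of degrees $2\beta$ and $2\beta+1$, for some $\beta\geq1$. Define
\[
f(x):=\frac{\gamma}{2\beta}\big(b(x)-1\big)x+G(x).
\]
Then $Df(0)=-\frac{\gamma}{2\beta}I$ is Hurwitz. In the coordinates $y=x/|x|$ and $z=|x|^{2\beta}$, with the new time $s=A_t(x)$, the ODE becomes
\begin{equation}\label{eq:polar}
\frac{dy}{ds}=G(y),\qquad\frac{dz}{ds}=\gamma\big(b(y)z-1\big).
\end{equation}
Starting from $(y_0,z_0)$ we obtain $z(s)=(z_0-w_s(y_0))/E_s(y_0)$. If $z_0\ge w(y_0)$, then $z(s)\ge1/2$ for all $s$, by Eqn.~\eqref{eq:self}. If $z_0<w(y_0)$, then $z$ reaches $0$ at a finite value of $s$. In that case $\phi_t(x)\to0$, and this value of $s$ is $V(x)$. Therefore
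\[
ROA_f=\{0\}\cup\{x\neq0:z<w(y)\}\subseteq B_1 .
\]

Choose $\eta$ with $\eta^{2\beta}=1/4$. On the shell $1/4\le z\le1$, Lebesgue measure is comparable to $dy\,dz$. If $T(x)>\tau\geq0$, then $x$ lies in this shell and $V(x)>\tau$, so $w_\tau(y)<z<w(y)$. By Eqn.~\eqref{eq:self},
\begin{equation}\label{eq:exptail}
\mu(\{T>\tau\})\le Ce^{-\gamma\tau}.
\end{equation}

A trajectory in $ROA_f$ stays in the shell until it enters $\bar B_\eta$. Linearize Eqn.~\eqref{eq:polar} and use (a) and $\gamma b<1$. This shows that, up to the entry time, the derivative of $(y(s),z(s))$ with respect to the initial point is $O(e^{(1+\iota)s})$. Differentiating $t=\int_0^sdr/z(r)$ at fixed $t$ gives the same bound for the derivative of $s$. Hence $\|D\phi_t(x)\|\le Ce^{(1+\iota)A_t(x)}$ for $t\le F(x)$, and so
\begin{equation}\label{eq:kappabound}
\kappa\le1+\iota\le1+\delta .
\end{equation}

\subsection{Counting Oscillations}
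\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Let $p\in\mcl P_d$ and $X:=\{x\in B_1:p(x)<1\}$. Since the spaces $\mcl P_d$ are nested, it suffices to prove Eqn.~\eqref{eq:lower} for large $d$. Put
\[
h(y):=\frac14+\int_{1/4}^1\mathbf 1_X\big(z^{1/(2\beta)}y\big)\,dz .
\]
The same formula with $ROA_f$ in place of $X$ gives $w$, so $\int_\Sph|h-w|\le C\,D_V(ROA_f,X)$. On a circle centered at the origin, $p-1$ is a trigonometric polynomial of degree at most $d$. It therefore vanishes identically or has at most $2d$ zeros. It follows that $h$ has total variation at most $4d$ on every great circle.

Parallel segments in a small gnomonic chart foliate an open subset of $\mcl N$ by great-circle arcs that are cone curves of length bounded below. Fix one such arc $\Gamma$ and a large $\tau$. Cut the cone curve $\Phi_\tau(\Gamma)$ into arcs of length $1$, discard the remainder, and call the preimages of these arcs \emph{cells}. By (b) there are at least $c_2e^{(1-\iota)\tau}$ cells, with $c_2>0$ independent of $\Gamma$ and $\tau$.

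Let $y,y'$ lie in one cell and let $0\le s\le\tau$. By (b), the distance between $\Phi_s(y)$ and $\Phi_s(y')$ is at most $e^{-(\tau-s)/2}$. Hence
\[
|\log E_s(y)-\log E_s(y')|\le2\gamma L_be^{-(\tau-s)/2}\le1 .
\]
Also $E_s(y)\le e^{(\tau-s)/4}E_\tau(y)$, because $\gamma b\le1/4$. Together these give
\[
|E_s(y)-E_s(y')|\le4\gamma L_be^{-(\tau-s)/4}E_\tau(y),\qquad|w_\tau(y)-w_\tau(y')|\le16\gamma^2L_bE_\tau(y)\le2\gamma L_bE_\tau(y).
\]
Pull back the two subarcs given by (c). This yields two subarcs of the cell, each of length at least $\ell e^{-(1+\iota)\tau}$. For $y$ in the first and $y'$ in the second, Eqn.~\eqref{eq:self} gives
\[
w(y)-w(y')\ge\Big(\frac\delta{10}-6\gamma L_b\Big)E_\tau(y)\ge\Delta:=\frac\delta{20}e^{-\gamma(1+\delta)\tau}.
\]
If the variation of $h$ on the cell is at most $\Delta/2$, then $|h-w|(y)+|h-w|(y')\ge\Delta/2$ for all such pairs. So $|h-w|\ge\Delta/4$ throughout one of the two subarcs.

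At most $8d/\Delta$ cells have larger variation. Choose $\tau$ so that $c_2e^{(1-\iota)\tau}=16d/\Delta$, which means that $e^{(1-\gamma(1+2\delta))\tau}$ is a fixed multiple of $d$. Then
\[
\int_\Gamma|h-w|\ge\frac{c_2}2e^{(1-\iota)\tau}\cdot\frac\Delta4\cdot\ell e^{-(1+\iota)\tau}=c_3d^{-a},\qquad a:=\frac{\gamma(1+3\delta)}{1-\gamma(1+2\delta)},
\]
with $c_3>0$ independent of $\Gamma$, $p$ and $d$. Integrating over the foliation proves Eqn.~\eqref{eq:lower}.

If $\kappa$ were zero, Theorem~\ref{thm:main} and Eqn.~\eqref{eq:exptail} would give a volume error $O(d^{-\infty})$, contradicting Eqn.~\eqref{eq:lower}. So $\kappa>0$. Eqns.~\eqref{eq:exptail} and~\eqref{eq:kappabound} now give Eqn.~\eqref{eq:tail} with $a':=\gamma(1+\eps)/(1+\delta)$. Finally, $\gamma\le\delta\le1/8$ implies $a\le\gamma(1+3\delta)/(1-2\delta)$. This bound is at most $2\delta<\eps$, and it is smaller than $a'$ by Eqn.~\eqref{eq:delta}.
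\end{proof}

\end{document}
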